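# On the Price of Relaxing Bijections to Couplings in $L^p$ Gromov-Hausdorff Distances

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how much can be lost when bijections are replaced by couplings in Mémoli's $L^p$ Gromov-Hausdorff (Gromov-Wasserstein) distance. Consider finite metric spaces of equal cardinality with uniform weights, and let $1\le p<\infty$. We prove that the supremum of the ratio between the distortion of the best bijection and that of the best coupling is

$$\kappa_p=\max_{0\le t\le1}\left(\frac{2^{p-1}(1+t^p)^2}{(1-t^2)^p+(2t)^p}\right)^{1/p}.$$

This constant is smaller than $1+\sqrt2$ and tends to $1+\sqrt2$ as $p\to\infty$, although nothing is lost at $p=\infty$. When $p$ is not an even integer, the supremum is the same for Euclidean point clouds of unrestricted dimension, on which the relaxation is known to be exact for $p=2$. The upper bound also holds for arbitrary weights, with vertices of the coupling polytope in place of bijections.

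*Categories and Subject Descriptors:* I.3.5 [Computer Graphics]; G.1.6 [Optimization].

## 1. Introduction

A direct way of comparing two sampled shapes is to look for the bijection between the samples that best preserves distances. This is a Quadratic Assignment Problem (QAP). In [Mém07] Mémoli proposed to optimize over couplings, which may split the mass of a point among several partners. The result is the distance $\mathbf D_p$, whose computation is a continuous quadratic problem.

Both problems appear in that paper, the QAP in its Remark 3 and the continuous problem in its §7. The latter is attacked there through a sequence of linear programs, whose basic solutions are again bijections when the clouds have equal size and uniform weights. The paper also argues, in its Remark 10, for keeping $p$ as a parameter. This suggests a question: *how does the cost of forbidding mass splitting depend on $p$, and is it smaller for Euclidean shapes?*

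Much of the earlier work asks when there is no cost at all. This is the case for non-atomic measures [MN22], and for $p=2$ when the distance matrices are conditionally negative definite, as Euclidean ones are [ML18, Vay26]. A comparison whose constant depends on the number of points appears in [HFM26].

The closest result is due to Pikhurko [Pik10]. He proved that the edit distance between graphs is at most 3 times its fractional version, and gave an example in which the two differ. His argument adapts to give the factor 3 for every $p$. Integrality gaps of several graph distances are studied in [BGG26]. Two ideas used below go back to [Pik10]: averaging over a Birkhoff decomposition, and building examples from competing shifts held in place by auxiliary points.

We find the exact constant for every finite $p$. It coincides with the best constant in an inequality between two real random variables, which we compute. For $p\le2$ the constant is $2^{1/p}$ and is approached by splitting mass evenly. For $p>2$ uneven splitting does better, and it leads to the limit $1+\sqrt2$. We also show that exactness for Euclidean shapes at $p=2$ does not survive a perturbation of $p$. Unless $p$ is an even integer, Euclidean clouds of high dimension are as bad as arbitrary metric spaces.

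Section §2 sets up the problem and states the result. Section §3 proves the upper bound, and Section §4 constructs the matching examples. Section §5 discusses computational consequences, and Section §6 records what remains open.

## 2. Comparing Objects With and Without Splitting Mass

Throughout, an *mm-space* $(X,d_X,\mu_X)$ is a finite metric space with a probability measure of full support. Unless stated otherwise, $1\le p<\infty$.

**Definition 1 ([Mém07])** Let $\mathcal M(\mu_X,\mu_Y)$ be the polytope of couplings of $\mu_X$ and $\mu_Y$. Set

$$\mathbf J_p(\mu):=\frac12\Big(\sum_{x,y,x',y'}|d_X(x,x')-d_Y(y,y')|^p\,\mu(x,y)\,\mu(x',y')\Big)^{1/p},$$

and let $\mathbf D_p(X,Y)$ be the minimum of $\mathbf J_p$ over $\mathcal M(\mu_X,\mu_Y)$.

**Definition 2** Let $\mathbf V_p(X,Y)$ be the minimum of $\mathbf J_p$ over the vertices of $\mathcal M(\mu_X,\mu_Y)$. We call $(X,Y)$ a *uniform pair* if $|X|=|Y|$ and both measures are uniform.

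For a uniform pair the vertices are the bijections, by Birkhoff's theorem. In that case $\mathbf V_p$ is the value of the QAP, called the Gromov-Monge distance in [MN22].

**Definition 3** Set

$$\varphi_p(t):=\frac{2^{p-1}(1+t^p)^2}{(1-t^2)^p+(2t)^p},\qquad \kappa_p:=\max_{0\le t\le1}\varphi_p(t)^{1/p}.$$

**Theorem 1** *Let $1\le p<\infty$.*

*(a) For all finite mm-spaces,*
$$\mathbf D_p(X,Y)\le\mathbf V_p(X,Y)\le\kappa_p\,\mathbf D_p(X,Y).$$

*(b) For every $\kappa<\kappa_p$ there is a uniform pair with $\mathbf V_p(X,Y)>\kappa\,\mathbf D_p(X,Y)$.*

*(c) If $p$ is not an even integer, the pair in (b) can be chosen to consist of subsets of a Euclidean space, whose dimension depends on $p$ and $\kappa$.*

The behavior of the constant is described next.

**Proposition 1**

1. *For $p\le2$, $\kappa_p=2^{1/p}$.*
2. *For $p>2$, $\kappa_p>2^{1-1/p}$. For example, $\kappa_4=10^{1/4}$.*
3. *For all $p$, $\kappa_p<1+\sqrt2$, and $\kappa_p\to1+\sqrt2$ as $p\to\infty$.*

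*Proof.* 1. We have $\varphi_p(1)=2$. The inequality $\varphi_p(t)\le2$ is equivalent to $(1-t^2)^p\ge2^{p-2}(1-t^p)^2$. For $p\le2$ this follows from $(1-t^2)^{p/2}+t^p\ge1$.

2. For $p>2$ we have $\varphi_p(t)=2^{p-1}(1+pt^2+o(t^2))$ as $t\to0$. Also $\varphi_4(t)=8/(1-4w+20w^2)$ with $w=t^2/(1+t^4)$. The maximum of this expression is 10, at $w=1/10$.

3. We may assume $p\ge2$. Let $t_0=\sqrt2-1$, so that $1-t_0^2=2t_0$ and $\max(1-t^2,2t)\ge2t_0$ on $[0,1]$. If $t\le0.6$, then $(1+t^p)^2<2$, so $\varphi_p(t)<t_0^{-p}$. If $t\ge0.6$, then $\varphi_p(t)\le2t^{-p}\le(\sqrt2/0.6)^p<t_0^{-p}$. Finally, $\varphi_p(t_0)\ge t_0^{-p}/4$, and $1/t_0=1+\sqrt2$. ∎

**Remark 1** At $p=\infty$ nothing is lost. The sup-distortion $\mathbf J_\infty$ is monotone in the support, and the support of any coupling contains that of a vertex. Thus the worst ratio does not converge to its value at $p=\infty$.

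**Remark 2** Nothing is lost for Sturm's distance $\mathbf S_p$ [Stu06] either, because for a fixed metric coupling the $p$-th power of its objective is linear in $\mu$. This is a further difference between the two distances compared in Remarks 8 and 11 of [Mém07].

**Remark 3** Remark 3 of [Mém07] also minimizes the sum of $|d_X-d_Y|^p$ over correspondences, and states that this reduces to the QAP when $|X|=|Y|$. That reduction fails, since a correspondence need not contain a bijection. Take $X=\{0,\varepsilon,2\varepsilon,1\}$ and $Y=\{0,\varepsilon,1-\varepsilon,1\}$ in $\mathbb R$. Relating left points to left points and right to right distorts distances by at most $2\varepsilon$, whereas every bijection distorts some distance by at least $1-4\varepsilon$. We therefore work with the QAP itself.

## 3. The Upper Bound

### 3.1. An Inequality for Two Random Variables

**Proposition 2** *Let $(u,v)$ be a pair of bounded real random variables with any joint law, and let $(u',v')$ be an independent copy. Then*

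$$\mathbb E|u-v|^p\le\kappa_p^p\;\mathbb E|u-v'|^p.$$

*Proof.* Put $c:=2^{p-1}/\kappa_p^p$. The values $\varphi_p(0)$ and $\varphi_p(1)$ show that $c\le\min(1,2^{p-2})$. Write $\hat x:=\operatorname{sgn}(x)|x|^{p/2}$. We claim that for all real $x,y$,

$$|x+y|^p\ge2^p\hat x\hat y+c\,(\hat x-\hat y)^2.\tag{1}$$

If $xy\le0$, symmetry and homogeneity reduce (1) to $x=1$ and $y=-t^2$ with $t\in[0,1]$. It then reads $(1-t^2)^p+(2t)^p\ge c(1+t^p)^2$, which holds by the definition of $\kappa_p$.

It remains to treat $x\ge y>0$. For $p\le2$, concavity of $z^{p/2}$ gives

$$(x+y)^p\ge2^{p-2}(\hat x+\hat y)^2=2^p\hat x\hat y+2^{p-2}(\hat x-\hat y)^2.$$

For $p\ge2$, scale so that $x=e^r$ and $y=e^{-r}$ with $r\ge0$. The derivative of $(x+y)^p-x^p-y^p$ with respect to $r$ is

$$p\left[\frac{(x+y)^{p-1}-x^{p-1}}{y}-\frac{(x+y)^{p-1}-y^{p-1}}{x}\right].$$

The bracket is the slope of the convex function $z^{p-1}$ on $[x,x+y]$ minus its slope on $[y,x+y]$, so it is nonnegative. Comparing with $r=0$ gives $(x+y)^p\ge2^p+(\hat x-\hat y)^2$. This proves (1).

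Now let $h=(u-v)/2$ and $h'=(u'-v')/2$. Taking expectations in (1),

$$\mathbb E|h+h'|^p\ge2c\,\mathbb E|h|^p+(2^p-2c)(\mathbb E\hat h)^2\ge\kappa_p^{-p}\,\mathbb E|u-v|^p.$$

Finally, $h+h'$ is the average of $u-v'$ and $u'-v$, which have the same law. By convexity, $\mathbb E|h+h'|^p\le\mathbb E|u-v'|^p$. ∎

**Remark 4** For $p\le2$, Proposition 2 also follows from Theorem 1.2 of Naor and Oleszkiewicz [NO19]. For $p>2$ their estimates give constants such as $2\cdot3^{p-2}$ in place of $\kappa_p^p$. Sharp comparisons between $\mathbb E|h+h'|^p$ and $\mathbb E|h|^p$ for centered $h$ are due to Cox and Kemperman [CK83]. Here $h$ cannot be assumed centered.

### 3.2. Decomposing a Coupling

**Proposition 3** *If $\mu=\sum_kw_k\nu_k$ is a convex combination of elements of $\mathcal M(\mu_X,\mu_Y)$, then*

$$\sum_kw_k\,\mathbf J_p(\nu_k)^p\le\kappa_p^p\,\mathbf J_p(\mu)^p.$$

*Proof.* Fix $y\in Y$ and $x'\in X$. Draw $k$ with probability $w_k$. Given $k$, draw independently $x$ with law $\nu_k(\cdot,y)/\mu_Y(y)$ and $y'$ with law $\nu_k(x',\cdot)/\mu_X(x')$. Apply Proposition 2 to $u=d_X(x,x')$ and $v=d_Y(y,y')$.

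Multiply the resulting inequality by $\mu_Y(y)\mu_X(x')$ and sum over $y,x'$. The left side becomes $\sum_kw_k(2\mathbf J_p(\nu_k))^p$. On the right side the two indices are drawn independently, so each $\nu_k$ averages to $\mu$. That side becomes $\kappa_p^p(2\mathbf J_p(\mu))^p$. ∎

Theorem 1(a) follows by writing an optimal coupling as a convex combination of vertices.

## 4. Lower Bounds

In our examples mass flows along parallel channels. A bijection must send a whole number of points through each channel, so on average the points of a channel move together. In $\mathbf J_p(\mu)$, two points move independently. We design the metric so that the distance between two points of one channel depends mainly on the *sum* of their positions. A bijection then pays for $2h$ where a coupling pays for $h+h'$.

We call a pseudometric *Euclidean* if it is induced by a map into a Hilbert space.

### 4.1. Adding a Linear Term

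Let $X,Y$ be pseudometric spaces with $N\ge2$ points each, and let $g:X\sqcup Y\to\mathbb R^2$. For bijections $\sigma,\sigma':X\to Y$ put

$$Q(\sigma,\sigma'):=\sum_{x,x'}|d_X(x,x')-d_Y(\sigma x,\sigma'x')|^p,\qquad L(\sigma):=\sum_x\|g(x)-g(\sigma x)\|_p^p.$$

Write $Q(\pi):=Q(\pi,\pi)$. If $\sigma$ is a random bijection and $\sigma'$ is an independent copy, the coupling $\mu(x,y)=\mathbb P(\sigma x=y)/N$ satisfies $(2\mathbf J_p(\mu))^p=\mathbb E\,Q(\sigma,\sigma')/N^2$.

**Lemma 1** *Suppose that for some $K>0$ and some random bijection $\sigma$,*

$$\min_\pi\,[Q(\pi)+L(\pi)]>K\;\mathbb E\,[Q(\sigma,\sigma')+L(\sigma)].$$

*Then there is a uniform pair of metric spaces with $\mathbf V_p^p>K\,\mathbf D_p^p$. Both spaces are Euclidean if $X$ and $Y$ are.*

*Proof.* Take an integer $T$ and put $\zeta=(2T)^{-1/p}$. Give $X$ the metric $(d_X^2+\zeta^2\mathbf 1_{x\ne x'})^{1/2}$ and fix $x_0\in X$. In the $\ell_2$-product $X\times\mathbb R^2$, let $X^*$ consist of the points $(x,\zeta g(x))$ and the *anchors*

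$$(x_0,H^re_r),\qquad 1\le r\le2T.$$

Here $H$ is large and $e_r$ alternates between the two coordinate vectors. Define $Y^*$ in the same way. These operations preserve the Euclidean property, and the distances between anchors agree in the two spaces.

Let $H\to\infty$. The distance from the $r$-th anchor to its nearest neighbor is $(1+o(1))H^r$, while for the other points this distance stays bounded. Hence the cost of any bijection that does not match every anchor to its counterpart tends to infinity.

The distance from $(x,\zeta g(x))$ to the $r$-th anchor is $H^r-\zeta\langle g(x),e_r\rangle+O(1/H)$. Extend $\sigma$ and $\sigma'$ by matching anchors to their counterparts. As $H\to\infty$ and then $T\to\infty$, their cost in the new spaces tends to $Q(\sigma,\sigma')+\frac12(L(\sigma)+L(\sigma'))$. There are finitely many bijections $X\to Y$, so the strict inequality persists for suitable $T$ and $H$. ∎

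### 4.2. The Flux of a Matching

Consider a partial matching $i\mapsto j(i)$ between two copies of $\{1,\dots,n-1\}$. Call it *$\tau$-local* if $|j(i)-i|\le\tau n$ for every matched $i$, and every index in $[\tau n,(1-\tau)n]$ is matched in both copies. The integer

$$W:=\sum_{i\text{ matched}}\big(\mathbf 1_{i\le l}-\mathbf 1_{j(i)\le l}\big)\tag{2}$$

is then the same for all integers $l\in[\tau n,(1-\tau)n]$. We call it the *flux*.

For a function of two variables, write $\partial_\pm:=\frac12(\partial_1\pm\partial_2)$.

**Lemma 2** *Fix $\theta\in[0,1]$ and an open set $\Omega$ with closure in $(0,1)^2$. Consider a sequence, indexed by $k$, of $\tau$-local matchings with $n\to\infty$, $\tau\to0$ and $\sum_i|j(i)-i|^p=O(n)$. Let $f_k$ and $f$ be smooth on a neighborhood of $\overline\Omega$, with $\nabla f_k\to\nabla f$ uniformly there.*

*Then the fluxes are bounded. Along any subsequence with constant flux $W$,*

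$$\liminf\;n^{p-2}\sum_{(i,i')\in n\Omega}\Big|f_k\Big(\tfrac{j(i)-\theta}n,\tfrac{j(i')-\theta}n\Big)-f_k\Big(\tfrac in,\tfrac{i'}n\Big)\Big|^p\ \ge\ |2(W-\theta)|^p\int_\Omega|\partial_+f|^p.$$

*Proof.* By Hölder's inequality, $\sum_i|j(i)-i|=O(n)$. Summing (2) over $l$ then shows that $W=O(1)$.

Put $D_i:=j(i)-i-\theta$, and let $\phi$ be continuous with compact support in $(0,1)$. Multiply (2) by $\phi(l/n)$ and sum over $l$. By uniform continuity of $\phi$,

$$W\sum_l\phi(l/n)=\sum_i(j(i)-i)\big(\phi(i/n)+o(1)\big),$$

with $o(1)$ uniform in $i$. Therefore

$$\frac1n\sum_i\phi(i/n)D_i\longrightarrow(W-\theta)\int\phi.\tag{3}$$

Let $\Delta_{ii'}$ be $n$ times the difference inside the absolute value in the statement. By the mean value theorem, uniformly on $n\Omega$,

$$\Delta_{ii'}=\partial_1f\big(\tfrac in,\tfrac{i'}n\big)D_i+\partial_2f\big(\tfrac in,\tfrac{i'}n\big)D_{i'}+o(1)\big(|D_i|+|D_{i'}|\big).$$

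Given $\psi\in C_c(\Omega)$, apply (3) to

$$\phi(s)=\int(\psi\,\partial_1f)(s,s')\,ds'+\int(\psi\,\partial_2f)(s',s)\,ds'.$$

The Riemann sums for these integrals converge uniformly in $s$, so

$$\frac1{n^2}\sum_{i,i'}\psi\big(\tfrac in,\tfrac{i'}n\big)\Delta_{ii'}\longrightarrow2(W-\theta)\int\psi\,\partial_+f.$$

Apply Hölder's inequality on the left. Then take the supremum over $\psi$ in the unit ball of $L^{p'}$, where $p'$ is the conjugate exponent. ∎

### 4.3. Kernels That Depend Mainly on a Sum

**Lemma 3** *Fix $\eta\in(0,\frac12]$. There are constants $c_0,C_0>0$ and, for all small $\varepsilon$, smooth symmetric functions $G$ supported in a fixed compact subset of $(0,1)^2$, such that*

$$|G|\le\eta,\qquad|\nabla G|\le\frac{C_0}\varepsilon,\qquad\|\partial_+G\|_p\ge\frac{c_0}\varepsilon,\qquad\|\partial_-G\|_p\le\eta\,\|\partial_+G\|_p.$$

*One may require in addition either one of the following.*

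*(i) For any $p$: $G$ vanishes on a fixed neighborhood of the diagonal.*

*(ii) For $p$ not an even integer: $G(s,s')=\langle\gamma(s),\gamma(s')\rangle$, where $\gamma$ is a smooth Euclidean curve, compactly supported in $(0,1)$, with $|\gamma|^2\le\eta$ and $|\gamma'|\le C_0/\varepsilon$.*

*Proof.* Below, $\chi_1,\chi_2,\dots$ are finitely many translates of a nonzero smooth bump $0\le\chi\le1$, with disjoint supports in $(0,1)$.

For (i), take

$$G=\eta\,\big(\chi_1(s)\chi_2(s')+\chi_2(s)\chi_1(s')\big)\cos\frac{s+s'}\varepsilon.$$

Then $\partial_-G$ stays bounded as $\varepsilon\to0$, while $\varepsilon\|\partial_+G\|_p$ has a positive limit.

For (ii), write $z\cdot w=\sum_rz_rw_r$ for complex vectors. We first find a finite list of vectors with

$$S_+:=\sum_{a,b}|z_a\cdot z_b|^p\ >\ S_-:=\sum_{a,b}|z_a\cdot\overline{z_b}|^p.\tag{4}$$

Let $l=\lfloor p/2\rfloor+2$. Since $p/2$ is not an integer, $\binom{p/2}l<0$. The $l$-th Fourier coefficient of

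$$|1+\lambda e^{i\omega}|^p=(1+\lambda e^{i\omega})^{p/2}(1+\lambda e^{-i\omega})^{p/2}$$

is $b_l=\binom{p/2}l\lambda^l+O(\lambda^{l+2})$. Fix a small $\lambda>0$ for which it is negative.

Let $z(\omega)=(1,\sqrt\lambda\,e^{i\omega})$, and let $\omega,\omega'$ be independent with density $(1+\sin l\omega)/2\pi$. With $b_0$ the zeroth Fourier coefficient,

$$\mathbb E\,|z(\omega)\cdot z(\omega')|^p=b_0-\tfrac12b_l\ >\ b_0+\tfrac12b_l=\mathbb E\,\big|z(\omega)\cdot\overline{z(\omega')}\big|^p.$$

Approximating this law by the uniform law on a finite list gives (4).

Replacing the list by all its $k$-fold tensor products replaces $S_\pm$ by $S_\pm^k$. We may therefore assume $S_-<\eta^pS_+$ and, after scaling, $|z_a|^2\le\eta$. Put $\gamma(s)=\sum_a\chi_a(s)\operatorname{Re}(e^{is/\varepsilon}z_a)$. Then

$$G=\frac12\sum_{a,b}\chi_a(s)\chi_b(s')\operatorname{Re}\Big[e^{i(s+s')/\varepsilon}\,z_a\cdot z_b+e^{i(s-s')/\varepsilon}\,z_a\cdot\overline{z_b}\Big].$$

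The operator $\partial_-$ annihilates the first exponential, and $\partial_+$ annihilates the second. The summands have disjoint supports. Averaging the oscillations therefore gives $\varepsilon^p\|\partial_\pm G\|_p^p\to CS_\pm$, with the same $C>0$ for both signs. The stated bounds follow. ∎

**Remark 5** The negative binomial coefficient and its amplification by products are borrowed from the counterexamples to the Hardy-Littlewood majorant property [Boa62, Bac73].

### 4.4. Proof of Theorem 1(b) and (c) for $p>1$

Fix $\theta\in[0,1]$ and integers $0<q<m$. Let $h$ equal $1-\theta$ with probability $q/m$ and $-\theta$ otherwise, and let $h'$ be an independent copy. We will verify the hypothesis of Lemma 1 for every positive

$$K<\frac{\mathbb E|2h|^p}{\mathbb E|h+h'|^p}.\tag{5}$$

This suffices. Given $t\in(0,1]$, take $\theta=t^2/(1+t^2)$ and let $q/m\to t^p/(1+t^p)$. After multiplication by $(1+t^2)^p$, the numerator and denominator in (5) tend to

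$$2^pt^p\qquad\text{and}\qquad\frac{2t^p\big((1-t^2)^p+(2t)^p\big)}{(1+t^p)^2}.$$

Their ratio is $\varphi_p(t)$.

Fix $\eta\in(0,\frac12]$. Constants below may depend on $p$, $m$ and $\eta$. Those in $O(\varepsilon)$ terms do not depend on $\varepsilon$ or $n$.

**The metric.** Let $\Theta$ consist of two vertices, the *source* and the *sink*, joined by $m$ edges of length 1. Let $\delta$ be its path metric. The *position* of a point is its distance from the source.

Take $G$ from Lemma 3 and regard it as a function on $\Theta\times\Theta$: evaluate it at the positions when the two points lie on one edge, and set it to zero otherwise. We construct a pseudometric $\rho$ on $\Theta$ such that

$$\rho\le C\delta/\varepsilon,\qquad\rho=F(G)\ \text{ wherever }\ \delta\ge2\varepsilon,\tag{6}$$

with $C$ and $F$ independent of $\varepsilon$.

*Case (i).* Let $\bar\delta=\min(\delta/\varepsilon,1)$ and $C_1=\max(C_0,1)$. Then $|G(x,z)-G(y,z)|\le C_1\bar\delta(x,y)$, and in particular $|G|\le C_1\bar\delta$. Put $\rho=\bar\delta+G/(2C_1)$, so that $F(u)=1+u/(2C_1)$.

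We check that $\rho(x,z)\le\rho(x,y)+\rho(y,z)$. If both $\delta(x,y)$ and $\delta(y,z)$ are less than $\varepsilon$, all three values of $G$ vanish. Otherwise, by symmetry, we may assume $\bar\delta(y,z)=1\ge\bar\delta(x,z)$. The inequality then follows from

$$G(x,z)-G(y,z)-G(x,y)\le2C_1\bar\delta(x,y).$$

*Case (ii).* Define $\gamma$ on $\Theta$ using mutually orthogonal copies of its target space for the different edges. Let $w_x$ be the unit vector of $L^2(\Theta)$ proportional to $(\varepsilon-\delta(x,\cdot))_+$. The map $x\mapsto w_x$ is $C/\varepsilon$-Lipschitz, and $w_x\perp w_y$ when $\delta(x,y)\ge2\varepsilon$. Put

$$\Phi(x)=\sqrt{1-|\gamma(x)|^2}\;w_x\oplus\gamma(x),\qquad\rho(x,y)=\frac{|\Phi(x)-\Phi(y)|}{\sqrt2}.\tag{7}$$

This $\rho$ is Euclidean and satisfies (6) with $F(u)=\sqrt{1-u}$.

In both cases let $f=F(G)$ on $[0,1]^2$ and $A=\|\partial_+f\|_p^p$. On $[-\eta,\eta]$ the function $|F'|$ varies by a factor less than 2. Hence

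$$A\ge c\,\varepsilon^{-p},\qquad\|\partial_-f\|_p\le2\eta\,\|\partial_+f\|_p.$$

**The samples.** On each edge, let $X_n$ have points at positions $i/n$ and $Y_n$ at positions $(i-\theta)/n$, for $1\le i\le n-1$. Add $q$ copies of the source to $X_n$ and $q$ copies of the sink to $Y_n$. Both sets carry the pseudometric $\rho$, and each has $m(n-1)+q\le mn$ points.

Fix a bi-Lipschitz embedding $g_0:(\Theta,\delta)\to(\mathbb R^2,\|\cdot\|_p)$ with Lipschitz constant at most 1. Define $L$ using $g=(\eta An)^{1/p}g_0$.

**A good coupling.** Choose $q$ of the edges uniformly at random. On the other edges, let $\sigma$ match index $i$ to index $i$. On each chosen edge, let it match a copy of the source to 1, each $i\le n-2$ to $i+1$, and $n-1$ to a copy of the sink.

Every point moves by at most $1/n$, so $L(\sigma)\le\eta mA\,n^{2-p}$. Away from the vertices, the displacement of a point has the law of $h/n$.

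There are $O(\varepsilon n^2)$ pairs with $\delta\le3\varepsilon$. By (6), they contribute $O(\varepsilon)A\,n^{2-p}$ to $Q(\sigma,\sigma')$. For large $n$, any other pair contributes only if both points lie on one edge, away from the vertices. Its expected contribution is then

$$n^{-p}\,\mathbb E\big|(h+h')\,\partial_+f+(h-h')\,\partial_-f\big|^p+o(n^{-p}),$$

uniformly over such pairs. Since $|h-h'|\le1$, Minkowski's inequality gives

$$\limsup_n\;n^{p-2}\,\mathbb E[Q(\sigma,\sigma')+L(\sigma)]\le mA\Big[(\|h+h'\|_p+2\eta)^p+\eta+O(\varepsilon)\Big].\tag{8}$$

**All bijections are costly.** We claim that

$$\liminf_n\;n^{p-2}\min_\pi\,[Q(\pi)+L(\pi)]\ge mA\;\mathbb E|2h|^p\,(1-O(\varepsilon)).\tag{9}$$

Take minimizers $\pi$ along a subsequence realizing the lower limit, which we may assume finite. The bound on $L(\pi)$ gives

$$\sum_x\big(n\,\delta(x,\pi x)\big)^p=O(n).$$

Because $p>1$, it follows that $\max_x\delta(x,\pi x)=O(n^{1/p-1})\to0$. Thus $\pi$ induces a $\tau$-local matching on each edge, with $\tau\to0$, and Lemma 2 applies. Pass to a subsequence on which the fluxes $W_1,\dots,W_m$ are constant.

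Cut every edge after the index $\lfloor n/2\rfloor$. On the side of the source, $X_n$ has $q$ more points than $Y_n$. Each matched pair that crosses the cut lies on a single edge. Therefore $\sum_eW_e=q$.

At every integer, the convex function $w\mapsto|w-\theta|^p$ lies on or above the line through its values at 0 and 1. Hence

$$\sum_e|W_e-\theta|^p\ge q(1-\theta)^p+(m-q)\theta^p=m\,\mathbb E|h|^p.$$

Choose an open square that contains the support of $G$ and has closure in $(0,1)^2$. Let $\Omega$ be the part of it where $|s-s'|>3\varepsilon$. Then $\int_\Omega|\partial_+f|^p\ge A(1-O(\varepsilon))$, and $\rho=f$ near $\overline\Omega$ on each edge. Summing Lemma 2 over the edges, with $f_k=f$, proves (9).

Choose first $\eta$ small, then $\varepsilon$ small, and then $n$ large. By (8) and (9), Lemma 1 applies for any given $K$ in (5). Case (i) proves part (b), and case (ii) proves part (c). ∎

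### 4.5. Proof of Theorem 1(b) and (c) for $p=1$

For $p=1$ a bijection can afford a few long jumps, which destroy the constancy of the flux. We repeat the kernel at many scales, so that these jumps can interfere with only a few of them.

Take $m=2$, $q=1$ and $\theta=\frac12$, so that $\mathbb E|h+h'|=\frac12$. Let $G$ and $\gamma$ come from Lemma 3(ii), and put $B=\|\partial_+G\|_1\ge c_0/\varepsilon$. Let $\Omega$ be as above.

**The spaces.** Let $k$ be large. For $r=0,\dots,k-1$, cut each edge into *blocks of level $r$*, of length $\ell_r=k^{-r}$. Define $\gamma_r$ on $\Theta$ by reparametrizing a copy of $\gamma$ affinely on each block of level $r$, with orthogonal targets for different blocks. Put

$$\gamma^*=k^{-1/2}\bigoplus_r\gamma_r,\qquad G^*(x,y)=\langle\gamma^*(x),\gamma^*(y)\rangle=\frac1k\sum_rG_r(x,y).$$

Here $G_r$ is a rescaled copy of $G$ on the square of each block of level $r$, and is zero elsewhere.

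Let $\varepsilon^*=\varepsilon\ell_{k-1}$. Then $|\gamma^*|^2\le\eta$, and $\gamma^*$ is $C_0/\varepsilon^*$-Lipschitz. Formula (7), with $\gamma^*$ and $\varepsilon^*$, gives a Euclidean $\rho$. It satisfies (6) with $G^*$ and $\varepsilon^*$, and with $C$ independent of $k$. Define $X_n$, $Y_n$ and $\sigma$ as before, and let $g=\eta Bn\,g_0$.

**The coupling.** Pairs with $\delta\le3\varepsilon^*$ contribute $O(n)=O(\varepsilon)Bn$, uniformly in $k$. On each edge, $\int|\partial_\pm G_r|=\|\partial_\pm G\|_1$ for every $r$. We repeat the computation leading to (8), using the triangle inequality over $r$ and the bound $|F'|\le1/(2\sqrt{1-\eta})$. If $n=n_k$ is a sufficiently large multiple of $k^k$, we obtain

$$\frac1n\,\mathbb E[Q(\sigma,\sigma')+L(\sigma)]\le B\left[\frac{1/2+\eta}{\sqrt{1-\eta}}+2\eta+O(\varepsilon)\right].\tag{10}$$

**The bijections.** Let $\pi$ be a minimizer and put $Z_k=(Q(\pi)+L(\pi))/n$. We bound $\liminf_kZ_k$ from below. Passing to a subsequence, we may assume that $Z_k$ converges to this value and that it is finite. Then $\sum_x\delta(x,\pi x)\le M$, with $M$ independent of $k$.

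For a block $I$ of level $r$, put $n_I=n\ell_r\ge k$. Let $Q_I$ be the part of $Q(\pi)$ coming from pairs in $I$ whose rescaled positions lie in $\Omega$. For $k>1/\varepsilon$, these sets of pairs are disjoint for distinct blocks, including blocks of different levels. Let $L_I$ be the part of $L(\pi)$ coming from points interior to $I$.

Choose $r$ uniformly, and then choose $I$ uniformly among the $2k^r$ blocks of level $r$. Then

$$\mathbb E\,\frac{kQ_I+L_I}{n_I}\le\frac{Z_k}2.$$

Put $\tau=k^{-1/2}$. Call $I$ *bad* if it contains an end of a pair $(x,\pi x)$ with $\delta(x,\pi x)>\tau\ell_r$. One pair makes at most four blocks of a given level bad, so

$$\mathbb P(I\text{ is bad})\le\frac2k\sum_x\ \sum_{r:\ \tau\ell_r<\delta(x,\pi x)}\ell_r\ \le\ \frac{4M}{k\tau}\longrightarrow0.$$

For each large $k$ we can therefore choose a block $I$ that is not bad and satisfies

$$\frac{kQ_I+L_I}{n_I}\le(1+o(1))\frac{Z_k}2.$$

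On this block $\pi$ induces a $2\tau$-local matching. The bound on $L_I$ gives $\sum_i|j(i)-i|=O(n_I)$.

Let $f_k$ be $k\rho$, written in the rescaled coordinates of $I$. Near $\overline\Omega$ the kernels of the finer levels vanish. The gradients of the kernels of the coarser levels sum to $O(1/k)$ as $k\to\infty$. Thus $k\nabla G^*\to\nabla G$ there. Along a further subsequence, $G^*$ converges there to a constant $u\in[-\eta,\eta]$, and so

$$\nabla f_k\longrightarrow-\frac{\nabla G}{2\sqrt{1-u}}$$

uniformly. Every integer $W$ satisfies $|2(W-\frac12)|\ge1$. Lemma 2 now gives $\liminf kQ_I/n_I\ge B(1-O(\varepsilon))/(2\sqrt{1+\eta})$. Therefore

$$\liminf_kZ_k\ge\frac{B\,(1-O(\varepsilon))}{\sqrt{1+\eta}}.\tag{11}$$

Choose $\eta$ small, then $\varepsilon$ small, and then $k$ large. By (10) and (11), Lemma 1 applies for any given $K<2=\kappa_1$, and the spaces it produces are Euclidean. ∎

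## 5. Computational Consequences

Proposition 3 applies to every coupling, optimal or not, and so it provides a rounding procedure. The constructive form of Carathéodory's theorem writes a rational coupling $\mu$, in polynomial time, as a convex combination of at most $(|X|-1)(|Y|-1)+1$ vertices. The best of these has distortion at most $\kappa_p\mathbf J_p(\mu)$ and at most $|X|+|Y|-1$ nonzero entries. For a uniform pair it is a bijection.

Theorem 1(b) shows that no method returning a vertex can have a better guarantee relative to $\mathbf D_p$. This includes the alternating procedure of [Mém07, §7] when its linear programs are solved by the simplex method. For $p=1$, the exponent used in the experiments of that paper, such a method can overestimate $\mathbf D_1$ by a factor arbitrarily close to 2 on high-dimensional Euclidean clouds, whatever its initialization.

## 6. Conclusions

For uniform pairs of finite metric spaces and $1\le p<\infty$, the worst-case price of insisting on a bijection is exactly $\kappa_p$. The best constant valid for all $p$ at once is $1+\sqrt2$. For Euclidean clouds of unrestricted dimension, the price is 1 at $p=2$ and equals $\kappa_p$ whenever $p$ is not an even integer.

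Two cases are not settled here. One is the Euclidean constant for $p=4,6,\dots$, where the Fourier coefficient used in Lemma 3 vanishes. The other is the constant in a fixed dimension, such as $\mathbb R^3$, for $p\ne2$.
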